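\documentclass[final,1p,times,authoryear]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,natbib}

\let\set\mathbb
\def\<#1>{\langle#1\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}

\begin{frontmatter}

\title{Matrix Multiplication over $\set Z_2$ Has Rank 45 for $(2,4,7)$, Rank 51 for $(2,4,8)$,
and Rank at Least 54 for $(2,5,7)$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We show that AlphaEvolve's matrix multiplication schemes for the formats $(2,4,7)$ and $(2,4,8)$
are optimal over $\set Z_2$ and over~$\set Z$. Over $\set Z_2$, the rank bounds that Kauers and Wood
found in the meta flip graph for $(2,5,7)$ and $(2,5,8)$ can be improved by at most one and at most
two, respectively.
\end{abstract}

\end{frontmatter}

\section{Introduction}

\cite{hopcroft71} showed that an $n\times2$ matrix can be multiplied with a $2\times p$ matrix using
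$\lceil(3np+\max(n,p))/2\rceil$ multiplications. For small $n$ and~$p$, this remained the best known
bound for decades, until computer searches began to find exceptions. Among other things,
AlphaEvolve~\citep{novikov25} found schemes with integer coefficients that use 45, 51, and 47
multiplications for the formats $(2,4,7)$, $(2,4,8)$, and $(2,5,6)$. These three schemes are among
the starting points from which \cite{kauers25} explored the meta flip graph. Their searches produced
about thirty new records, including 55 for $(2,5,7)$ and 63 for $(2,5,8)$.

By a \emph{scheme} of rank~$r$ we mean an identity $AB=\sum_{s=1}^r\alpha_s(A)\beta_s(B)C_s$ with
nonzero linear forms $\alpha_s,\beta_s$ and constant matrices~$C_s$. The \emph{rank} of a format is the
smallest rank of a scheme for it. It does not change when the three dimensions are permuted, but it
may depend on the coefficient domain. All the records of Kauers and Wood were first found
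over~$\set Z_2$. A lower bound over $\set Z_2$ therefore tells us how much more such a search can
deliver, with or without subsequent Hensel lifting.

Good lower bounds are known only for a few formats. Over~$\set Z_2$, Hopcroft and Kerr settled
$(2,2,p)$ and $(2,3,3)$, and \cite{jaja85} gave a bound for $(2,3,p)$. \cite{wang26} automated the
substitution method, and \cite{tomar26} gave a computer-assisted proof that $(3,3,3)$ has rank~23
over~$\set Z_2$. Closest to the present work is a paper by \cite{yang26}, who builds on an argument of
\cite{shitov26}; see also \cite{tsyganov26}. Over every field, Yang obtains the lower bound
$\lceil(24p+2)/5\rceil$ for $(2,3,p)$ with $p\geq3$, and $(n+2)p+n-3$ for $(2,n,p)$ with $p\geq n\geq4$.
This gives 43 for $(2,4,7)$, 49 for $(2,4,8)$, 51 for $(2,5,7)$, and 58 for $(2,5,8)$.

Here we raise these four bounds to 45, 51, 54, and 61 over~$\set Z_2$. The first two are sharp.
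The proofs require no computer calculations.

Like Shitov and Yang, we feed a scheme with matrices $A,B$ of rank one such that $AB=0$, multiply the
resulting vectors of products by one more linear factor, and count dimensions, taking skew-symmetric
relations into account. In addition, we use that $f(t)^2=f(t^2)$ for every $f\in\set Z_2[t]$. This
identity brings us to within one of each of the four bounds
(Sections~\ref{sec:systems}--\ref{sec:rows}). Applied a second time, it shows that a scheme which
saves the last multiplication gives rise to a small configuration of points and lines
(Section~\ref{sec:points}). We then show that no such configuration exists (Section~\ref{sec:cycles}).

\section{From Schemes to Systems}\label{sec:systems}

Let $K$ be the algebraic closure of $\set Z_2(t)$. Vectors in $K^r$ are multiplied entry by entry.
In particular, $a^2$ is the vector of the squares of the entries of~$a$. For subspaces
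$X,Y\subseteq K^r$, we write $XY$ for the span of all $xy$ with $x\in X$ and $y\in Y$, and we put
$X^{(2)}=\{x^2:x\in X\}$. As squaring is an automorphism of~$K$, the set $X^{(2)}$ is a subspace of the
same dimension as~$X$, and $(XY)^{(2)}=X^{(2)}Y^{(2)}$.

A \emph{system} of size $(n,p)$ is a family of pairs $(a_s,b_s)\in K^n\times K^p$, $s=1,\dots,r$, such
that the tensors $a_s^2\otimes b_s$ span $K^n\otimes K^p$, and so do the tensors $a_s\otimes b_s^2$.
The \emph{space} of the system is the span $L$ of the tensors $a_s\otimes b_s$, and its
\emph{dimension} is $\kappa=\dim L$.

We can also read a system coordinate by coordinate. Let $f_i\in K^r$ be the vector of the $i$th
entries of $a_1,\dots,a_r$, let $q_j\in K^r$ be the vector of the $j$th entries of $b_1,\dots,b_r$, and
put $F=\<f_1,\dots,f_n>$ and $Q=\<q_1,\dots,q_p>$. The matrix with the rows $a_s\otimes b_s$ has the
columns~$f_iq_j$. Hence $\kappa=\dim FQ$, and the linear relations among the $f_iq_j$ form the
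annihilator of~$L$. In the same way, the definition of a system says that the $np$ vectors $f_i^2q_j$
are linearly independent, and that the $np$ vectors $f_iq_j^2$ are linearly independent. This property
does not depend on the choice of bases of $F$ and~$Q$. It implies that $fq\neq0$ for all nonzero
$f\in F$ and $q\in Q$.

The property is also inherited by subspaces of $F$ and~$Q$. Passing to subspaces amounts to applying
surjective linear maps to the $a_s$ and the~$b_s$, and it replaces $L$ by its image. We call this
\emph{projecting} along the kernels of these maps. For example, projecting along $V\subseteq K^p$ gives
a system of size $(n,p-\dim V)$ and dimension $\kappa-\dim(L\cap(K^n\otimes V))$.

Let $\kappa(n,p)$ be the smallest dimension of a system of size $(n,p)$. This function is symmetric and
monotone, with $\kappa(n,0)=0$ and $\kappa(n,1)=n$.

\begin{lemma}\label{lem:scheme}
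A scheme over $\set Z_2$ of format $(n,2,p)$ and rank $r=np+k$ gives rise to a system of size $(n,p)$ and
dimension at most~$k$.
\end{lemma}
\begin{proof}
For $x,y\in K$ and column vectors $\xi\in K^n$, $\eta\in K^p$, consider
\[
A=\begin{pmatrix}\xi&x\xi\end{pmatrix},\qquad
B=\begin{pmatrix}y\eta^\top\\ \eta^\top\end{pmatrix},\qquad
AB=(x+y)\,\xi\eta^\top.
\]
We have $\alpha_s(A)=\xi^\top a_s(x)$ and $\beta_s(B)=\eta^\top b_s(y)$ for certain nonzero vectors
$a_s(x)$, $b_s(y)$ of polynomials of degree at most one over~$\set Z_2$. For $M\in K^n\otimes K^p$, let
$\gamma_s(M)=\sum_{i,j}(C_s)_{i,j}M_{i,j}$. Then the correctness of the scheme implies
\begin{equation}\label{eq:scheme}
\sum_{s=1}^r\gamma_s(M)\,a_s(x)\otimes b_s(y)=(x+y)M.
\end{equation}
In particular, $\gamma=(\gamma_1,\dots,\gamma_r)$ is injective. Put $a_s=a_s(t)$ and $b_s=b_s(t)$.
Since $a_s^2=a_s(t^2)$ and $b_s^2=b_s(t^2)$, the choices $(x,y)=(t^2,t)$ and $(x,y)=(t,t^2)$ show that
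this is a system. The choice $x=y=t$ shows that the image of $\gamma$ is orthogonal to~$FQ$. Hence
$\dim FQ\leq r-np$.
\end{proof}

\section{Multiplying Once More}\label{sec:growth}

The space $FFQ$ contains $F^{(2)}Q$, so its dimension is at least~$np$. We call a system \emph{tight}
if $\dim FFQ=np$, i.e., if $FFQ=F^{(2)}Q$. Lower bounds for $\kappa$ will follow from upper bounds for
$\dim FFQ$.

\begin{lemma}\label{lem:growth}
Consider a system of size $(n,p)$ and dimension~$\kappa$.
\begin{enumerate}
\item For every subspace $F'\subseteq F$ we have $\dim FFQ\leq\dim F'F'Q+n(\kappa-\dim F'Q)$.
\item If $n=3$, then $\dim FFQ\leq\frac83\kappa-2p$.
\end{enumerate}
\end{lemma}
\begin{proof}
1. Write $FQ=F'Q\oplus T$. Then $FFQ=F'FQ+FT=F'F'Q+FT$.

2. The space $R=\{(g_1,g_2,g_3)\in Q^3:f_1g_1+f_2g_2+f_3g_3=0\}$ has dimension $3p-\kappa$.
The space $FFQ$ is the image of $Q^6$ under the map $(h_{i,j})_{i\leq j}\mapsto\sum_{i\leq j}f_if_jh_{i,j}$.
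Every $3\times3$ matrix $(g_{i,j})$ with rows in $R$ yields an element of the kernel of this map, namely
$h_{i,i}=g_{i,i}$ and $h_{i,j}=g_{i,j}+g_{j,i}$ for $i<j$. This element is zero if and only if the matrix
has the form
\[
\begin{pmatrix}0&g_3&g_2\\ g_3&0&g_1\\ g_2&g_1&0\end{pmatrix}
\qquad\text{with $f_ig_j=f_jg_i$ for all $i,j$.}
\]
If $G$ is the space of all such triples $g=(g_1,g_2,g_3)\in Q^3$, we thus have
\[
\dim FFQ\leq6p-3\dim R+\dim G.
\]
It remains to show $3\dim G\leq\dim R$.

Given $g,g',g''\in G$, add the first row of the matrix of~$g$, the second row of the matrix of~$g'$, and
the third row of the matrix of~$g''$. The result is
\[
(g'_3+g''_2,\ g_3+g''_1,\ g_2+g'_1)\in R.
\]
Suppose it is zero. Then
\[
f_1^2g'_2=f_1f_2g'_1=f_1f_2g_2=f_2^2g_1,
\]
and the independence of the $f_i^2q_j$ forces $g_1=g'_2=0$. An element of $G$ with a zero component is
zero, because $g_i=0$ implies $f_ig_j=0$ for all~$j$. Hence $g=g'=0$. Then $g''_1=g_3=0$, and so $g''=0$.
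We have thus found an injective linear map $G^3\to R$.
\end{proof}

For $n=2$ and $\dim F'=1$, the first part gives $2p\leq p+2(\kappa-p)$. For $n=3$, the second part
gives $3p\leq\frac83\kappa-2p$. Therefore
\begin{equation}\label{eq:small}
\kappa(2,p)\geq\tfrac32p\qquad\text{and}\qquad\kappa(3,p)\geq\tfrac{15}8p.
\end{equation}
We will use the instances $\kappa(3,2)\geq5$, $\kappa(4,2)\geq6$, $\kappa(4,3)\geq8$, $\kappa(5,2)\geq8$,
$\kappa(5,3)\geq10$, and $\kappa(2,7)\geq11$.

\section{Systems with Four or Five Rows}\label{sec:rows}

For larger~$n$, we project until three rows are left. Projecting along a nonzero vector $a\in K^n$ lowers
the dimension by $\dim\{b:a\otimes b\in L\}$. Let $\sigma$ be the minimum of this number over all $a\neq0$.
There is thus a hyperplane $F'\subseteq F$ with $\dim F'Q=\kappa-\sigma$. For $n=4$, the two parts of
Lemma~\ref{lem:growth} combine to
\begin{equation}\label{eq:four}
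\dim FFQ\leq\tfrac83(\kappa-\sigma)-2p+4\sigma=\tfrac13(8\kappa+4\sigma)-2p.
\end{equation}

In order to bound~$\sigma$, we need two classical results. Let $S_d$ be the space of forms of degree~$d$
in $K[x_1,\dots,x_n]$. For a subspace $X\subseteq S_d$, let $X_{\mathrm{lex}}$ be the span of the $\dim X$
lexicographically largest monomials of degree~$d$. Macaulay's theorem says that
$\dim S_1X\geq\dim S_1X_{\mathrm{lex}}$. Gotzmann's persistence theorem says that in case of equality we
have $\dim S_iX=\dim S_iX_{\mathrm{lex}}$ for all~$i$. Both hold in every characteristic
\cite[Thms.~4.2.10 and~4.3.3]{bruns98}.

Let $\mu_n(j)$ be the minimum of $\dim S_1X$ over all $d$ and all $X\subseteq S_d$ of dimension~$j$.
Multiplying by a power of~$x_1$, we may assume $d\geq2$. For $n\geq4$ and $j\leq8$, the space
$X_{\mathrm{lex}}$ is then $x_1^{d-2}$ times the span of the first $j$ quadratic monomials, and we find
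the following values.
\[
\begin{array}{c|cccccccc}
j&1&2&3&4&5&6&7&8\\\hline
\mu_4(j)&4&7&9&10&13&15&16&18\\
\mu_5(j)&5&9&12&14&15&19&22&24
\end{array}
\]

\begin{lemma}\label{lem:family}
For a system of size $(n,p)$ and $1\leq h\leq\sigma$, there are positive integers $p_1,\dots,p_h$ with sum
$p'\leq p$ such that
\[
\kappa\geq\mu_n(p_1)+\dots+\mu_n(p_h)+\kappa(n,p-p').
\]
\end{lemma}
\begin{proof}
With $x=(x_1,\dots,x_n)$, the condition $x\otimes b\in L$ is a set of linear equations for $b$ whose
coefficients are linear forms in~$x$. Its rank is at most $p-\sigma$ at every point of~$K^n$, and hence
also over~$K(x)$. So it has polynomial solutions $v_1(x),\dots,v_h(x)$ that are linearly independent
over~$K(x)$. Homogeneous components of solutions are solutions, so we may assume that all entries of all
the $v_i$ are forms of the same degree~$d$.

Let $V\subseteq K^p$ be the span of the coefficient vectors of the~$v_i$, let $p'=\dim V$, and let
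\[
X=\{(\eta^\top v_1,\dots,\eta^\top v_h):\eta\in K^p\}\subseteq S_d^h.
\]
Since row rank equals column rank, we have $\dim X=p'$, and the coefficient tensors of the
$x\otimes v_i(x)$ span a space of dimension $\dim S_1X$. These tensors lie in $L\cap(K^n\otimes V)$.
Projecting along $V$ therefore gives
\begin{equation}\label{eq:family}
\kappa\geq\dim S_1X+\kappa(n,p-p').
\end{equation}

After a linear change of variables, the $v_i$ are linearly independent at $x=(1,0,\dots,0)$. Let
$e_1,\dots,e_h$ be the unit vectors. Order the terms $\tau e_i$ first lexicographically by the
monomial~$\tau$ and then by~$i$. The elements of $X$ have $p'$ distinct leading terms. Let $p_i$ be the
number of those that involve~$e_i$. Every vector of $K^h$ is the coefficient of $x_1^d$ in some element
of~$X$, so $x_1^de_i$ is a leading term and $p_i\geq1$. Multiplying by the variables, we see that at least
$\mu_n(p_i)$ leading terms of $S_1X$ involve~$e_i$. Hence $\dim S_1X\geq\mu_n(p_1)+\dots+\mu_n(p_h)$.
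\end{proof}

\begin{proposition}\label{prop:systems}
The following lower bounds hold for $\kappa(n,p)$. In the cases marked with a star, every system whose
dimension equals the bound is tight.
\[
\begin{array}{c|ccccccccc}
(n,p)&(3,8)&(4,4)&(4,5)&(4,6)&(4,7)&(4,8)&(5,6)&(5,7)&(5,8)\\\hline
\text{bound}&15^*&9^*&12&14&16^*&18^*&16&18^*&20^*
\end{array}
\]
\end{proposition}
\begin{proof}
The case $(3,8)$ follows from $24\leq\dim FFQ\leq\frac83\kappa-16$.

\smallskip
For $n=4$, we use induction on~$p$. By \eqref{eq:small} and the induction hypothesis,
$\kappa(4,j)\geq2j+1$ for $1\leq j<p$. Moreover, $\mu_4(j)\geq2j+2$ for $1\leq j\leq8$, with equality only
for $j\in\{1,4,7,8\}$. Lemma~\ref{lem:family} thus shows for every system of size $(4,p)$ with
$\sigma\geq1$ that
\begin{equation}\label{eq:sigma}
\kappa\geq2p+2\sigma,\quad\text{with equality only if $p$ is a sum of $\sigma$ numbers from $\{1,4,7,8\}$.}
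\end{equation}
Now consider a system whose dimension is at most the claimed bound. We show that $\sigma=0$.

Otherwise, \eqref{eq:sigma} leaves only the possibility that $\sigma=1$, $p\in\{7,8\}$, and $\kappa=2p+2$.
Repeat the proof of Lemma~\ref{lem:family} with a single solution $v(x)$ whose entries have no common
factor. Then $X$ is the span of these entries, and \eqref{eq:family} forces $\dim X=p$ and
$\dim S_1X=\mu_4(p)=\kappa$. Hence $L$ is spanned by the coefficient tensors of $x\otimes v(x)$. This
means that the $f_iq_j$ satisfy the same linear relations as the entries of $x\otimes v(x)$.

As $p>4$, we have $d\geq2$. By Gotzmann's theorem, the ideals generated by $X$ and by $X_{\mathrm{lex}}$
have the same Hilbert function. Let $Y$ be the subscheme of projective 3-space defined by~$X$. If $d\geq3$,
then $X_{\mathrm{lex}}$ is divisible by~$x_1$, so $Y$ contains a surface and the elements of $X$ have a
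common factor. Therefore $d=2$, and $Y$ has the same Hilbert polynomial as the subscheme $x_1=x_2=0$ if
$p=7$, or as the subscheme $x_1=x_2=x_3^2=0$ if $p=8$.

For $p=7$, this means that $Y$ contains a line, and $X$ is the seven-dimensional space of all quadrics
through this line. For $p=8$, it means that $Y$ has length two. It then lies on a line, and $X$ is the
eight-dimensional space of all quadrics through~$Y$. In both cases, $X$ contains all quadrics through some
line, and so it contains $y^2,yz,z^2$ for two independent linear forms $y,z$. Let $f,f'\in F$ correspond to
$y,z$, and let $q,q',q''\in Q$ correspond to $y^2,yz,z^2$. Then $f'q=fq'$ and $f'q'=fq''$, so
$f'^2q=f^2q''$. This is impossible in a system.

So $\sigma=0$, and \eqref{eq:four} gives $4p\leq\dim FFQ\leq\frac83\kappa-2p$. Thus
$\kappa\geq\lceil9p/4\rceil$, which is the claimed bound. For $p=4,7,8$ and $\kappa=9,16,18$, the right
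hand side is $16$, $28\frac23$, $32$, so the system is tight.

\smallskip
Finally, let $n=5$ and $p\in\{6,7,8\}$, and consider a system with $\kappa\leq2p+4$. We have
$\mu_5(1)+\kappa(4,p-1)\geq2p+5$. For $2\leq j\leq p$, we have $\mu_5(j)\geq2j+5$ and hence also
$\mu_5(j)+\kappa(4,p-j)\geq2p+5$. By monotonicity and Lemma~\ref{lem:family} with $h=1$, it follows that
$\sigma=0$. So there is a hyperplane $F'\subseteq F$ with $F'Q=FQ$, and then $FFQ=F'F'Q$.

The pair $F',Q$ is a system of size $(4,p)$ and dimension~$\kappa$. Denote its value of $\sigma$
by~$\sigma'$. By~\eqref{eq:sigma}, we have $\sigma'\leq1$ for $p=6,7$ and $\sigma'\leq2$ for $p=8$.
Now \eqref{eq:four} gives
\[
5p\leq\dim FFQ\leq\tfrac13(8\kappa+4\sigma')-2p,
\]
which implies $\kappa\geq16,18,20$ for $p=6,7,8$. For $p=7$ and $\kappa=18$ the right hand side is at most
$35\frac13$, and for $p=8$ and $\kappa=20$ it is at most~$40$. In these two cases the system is tight.
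\end{proof}

\section{Points and Lines}\label{sec:points}

We want to gain one more multiplication in the starred cases. For this we return from $K$ to~$\set Z_2$.

Let $L$ be a subspace of $\set Z_2^n\otimes\set Z_2^p$. A \emph{point} of $L$ is a nonzero element of the
form $u\otimes v$. A \emph{line} of $L$ is a linear map $\phi\colon\Lambda\to\set Z_2^p$, defined on a
two-dimensional subspace $\Lambda\subseteq\set Z_2^n$, such that $u\otimes\phi(u)\in L$ for all
$u\in\Lambda$. The bilinear map $(u,u')\mapsto u\otimes\phi(u')+L$ is then alternating on~$\Lambda$. So the
class $u_1\otimes\phi(u_2)+L$ is the same for every basis $u_1,u_2$ of~$\Lambda$. We call it the
\emph{value} of the line. For a fixed domain, the value is additive in~$\phi$.

We call $L$ a \emph{configuration} of size $(n,p)$ if its points span $L$ and the values of its lines span
$(\set Z_2^n\otimes\set Z_2^p)/L$. For example, the symmetric $2\times2$ matrices form a configuration of
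dimension~$3$, with three points and one nonzero line. It corresponds to Strassen's algorithm, whose rank
is $2\cdot2+3$.

\begin{lemma}\label{lem:rational}
If the system in Lemma~\ref{lem:scheme} has dimension exactly $k$ and is tight, then there is a
configuration of size $(n,p)$ and dimension~$k$.
\end{lemma}
\begin{proof}
As $\dim FQ=k$, the space $FQ$ is the orthogonal complement of the image of~$\gamma$. It therefore has a
basis over~$\set Z_2$, so $(FQ)^{(2)}=FQ$. For $W=FFQ=F^{(2)}Q$ we obtain
\[
FW=F^{(2)}FQ=F^{(2)}(FQ)^{(2)}=W^{(2)}.
\]
In particular, $\dim FW=\dim W$. We continue with a stabilizer argument that is familiar from products of
codes \citep[see, e.g.,][]{mirandola15}.

Since all $a_s$ are nonzero and $K$ is infinite, some $f\in F$ has no zero entry. Then $FW=fW$, so $W$ is
closed under multiplication by the algebra generated by~$f^{-1}F$. Partition $\{1,\dots,r\}$ into classes,
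putting $s$ and $s'$ into the same class if $a_s$ and $a_{s'}$ are proportional. The algebra consists of all
vectors that are constant on each class. Hence $W$ is the direct sum of its restrictions $W|_I$ to the
classes~$I$. Moreover, $F|_I$ is spanned by~$f|_I$, so $W|_I$ has the same dimension as $(FQ)|_I$.
It follows that $\sum_I\dim\,(FQ)|_I=np$.

The tensors $M$ for which $\gamma(M)$ is supported in $I$ form a space $D_I$ of dimension
$|I|-\dim\,(FQ)|_I$, and this space has a basis over~$\set Z_2$. The sum of the $D_I$ is direct, so it has
dimension $r-np=k$. Let $M\in D_I$, and fix one of the vectors $a=a_s$ with $s\in I$.
Equation~\eqref{eq:scheme} with $(x,y)=(t,0)$ shows that $M=a\otimes v$ for some~$v$. With $(x,y)=(0,t)$, it
shows that $v$ is a linear combination of the $b_s$ with $s\in I$. So $M$ has rank at most one and belongs to
the space of the system. This space is therefore equal to $L\otimes K$ for a $k$-dimensional subspace
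$L\subseteq\set Z_2^n\otimes\set Z_2^p$ that is spanned by its points.

For a fixed~$s$, write $a_s=u_1+tu_2$ and $b_s=v_1+tv_2$ with vectors over~$\set Z_2$. Comparing coefficients
in $a_s\otimes b_s\in L\otimes K$ gives
\[
u_1\otimes v_1\equiv u_2\otimes v_2\equiv0,\qquad u_1\otimes v_2\equiv u_2\otimes v_1\pmod L.
\]
If $u_1,u_2$ are independent, then $u_i\mapsto v_i$ defines a line with the value $u_1\otimes v_2+L$.
Otherwise $u_1=0$ or $u_2=0$ or $u_1=u_2$, and in each case $u_1\otimes v_2\in L$. By \eqref{eq:scheme} with
$(x,y)=(0,1)$, the tensors $u_1\otimes(v_1+v_2)$ span $\set Z_2^n\otimes\set Z_2^p$ as $s$ varies.
Hence $L$ is a configuration.
\end{proof}

Let $c(n,p)$ be the smallest dimension of a configuration of size $(n,p)$. Like systems, configurations can
be projected: the image of a configuration under surjective linear maps on the two factors is again a
configuration. Indeed, if the domain of a line is mapped injectively, the line is mapped to a line, and its
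value to the value of that line. If not, we can choose $u_1$ in the kernel, and the value is mapped to zero.

Every configuration $L$ has an \emph{associated system}. It consists of the pairs $(u,v)$ for all points
$u\otimes v$, and of one pair
\[
(a,b)=(u_1+tu_2,\ \phi(u_1)+t\phi(u_2))
\]
for every line. For the latter pairs, $a\otimes b$ lies in $L\otimes K$, while $a^2\otimes b$ and
$a\otimes b^2$ are both congruent to $t^2+t$ times the value of the line. So this is indeed a system, and its
space is $L\otimes K$. In particular, $c(n,p)\geq\kappa(n,p)$.

\begin{lemma}\label{lem:direct}
Let $L$ be a configuration whose associated system is tight. For nonzero $u\in\set Z_2^n$, put
$V_u=\{v:u\otimes v\in L\}$. Then $L=\bigoplus_u u\otimes V_u$, and every nonzero line is injective.
\end{lemma}
\begin{proof}
Let $P$ be the restriction of $FQ$ to the coordinates that come from points. Since the points span~$L$, we
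have $\dim P=\dim L$. On these coordinates $f_i^2=f_i$, so $FFQ=F^{(2)}Q$ implies $f_iP\subseteq P$ for
all~$i$. The indicator vector of the points with a given first factor $u$ is a product of vectors $f_i$ and
$1+f_i$. Hence $P$ is the direct sum of its restrictions to these sets of points, and these restrictions have
the dimensions $\dim V_u$. This proves $\dim L=\sum_u\dim V_u$.

A nonzero line that is not injective would give three points $u_1\otimes v$, $u_2\otimes v$,
$(u_1+u_2)\otimes v$ of $L$ with distinct first factors and sum zero. This contradicts the directness of the
sum.
\end{proof}

\section{Short Cycles}\label{sec:cycles}

Let $L$ be a configuration of size $(n,p)$ and dimension $k$ whose associated system is tight. To every line
we assign its \emph{boundary} in $\bigoplus_uV_u$. It has the component $\phi(u)$ for each of the three
nonzero $u\in\Lambda$, and zero elsewhere. A set of lines is \emph{closed} if its boundaries add up to zero.
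A \emph{cycle} is a closed set of nonzero lines with pairwise distinct domains whose values do not add up to
zero. Its \emph{length} is the number of its lines.

Cycles can be found by counting. Choose $np-k$ lines whose values form a basis of the quotient by~$L$. The map
$\bigoplus_uV_u\to\set Z_2^p$ that adds all components is surjective, because all points and all tensors
$u_1\otimes\phi(u_2)$ lie in $\set Z_2^n\otimes\sum_uV_u$. Its kernel thus has dimension $k-p$, and it contains
all boundaries. Hence the closed subsets of the chosen lines form a binary linear code of
\begin{equation}\label{eq:code}
\text{length }np-k\qquad\text{and dimension at least }np+p-2k.
\end{equation}
A nonzero word of weight $\ell$ in this code gives a cycle of length at most~$\ell$, obtained by adding up
lines with the same domain.

On the other hand, a short cycle forces a large part of $L$ into a small block.

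\begin{lemma}\label{lem:cycle}
Suppose that a shortest cycle of $L$ has length $\ell\leq7$. Let $m$ be the dimension of the span of the points
$u\otimes\phi(u)$ on its lines, and let $V$ be the span of the vectors~$\phi(u)$. Then $\ell\geq6$, and the
following holds.
\begin{enumerate}
\item If all its domains lie in a common three-dimensional subspace, then $m\geq11$. If in addition $\ell=6$,
then $\dim V\leq6$.
\item Otherwise, we have $\dim V\leq4$ and $m\geq9$, or $\dim V=5$ and $m\geq11$.
\end{enumerate}
\end{lemma}
\begin{proof}
Call a nonzero vector $u$ a \emph{node} if it lies in some domain of the cycle. Let $d_u$ be the number of
these domains, and let $\nu$ be the number of nodes. The $d_u$ vectors $\phi(u)$ are nonzero and add up to
zero. So $d_u\geq2$, and they span a space of some dimension $m_u$ with $1\leq m_u\leq d_u-1$. If $d_u\leq3$,
then $m_u=d_u-1$. We have $\sum_ud_u=3\ell$ and, by Lemma~\ref{lem:direct}, $\sum_um_u=m$. Therefore
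\begin{equation}\label{eq:nodes}
\nu\leq m\leq3\ell-\nu.
\end{equation}
No nonempty proper subset of the cycle is closed, since this subset or its complement would be a shorter
cycle. So the boundaries span a space of dimension $\ell-1$. It lies in the kernel of the addition map from an
$m$-dimensional space onto~$V$, and hence
\begin{equation}\label{eq:span}
\dim V\leq m-\ell+1.
\end{equation}

Next we observe that the cycle contains no \emph{triangle}, by which we mean three lines with domains
$\<u_1,u_2>$, $\<u_1,u_3>$, $\<u_2,u_3>$ and $d_{u_1}=d_{u_2}=d_{u_3}=2$. In a triangle, the two lines at each
$u_i$ agree there. So all three lines are restrictions of one linear map $\phi$ on $\<u_1,u_2,u_3>$. The
restriction of $\phi$ to $\<u_1+u_2,u_1+u_3>$ is a line whose boundary is the sum of the three boundaries.
Its value is the sum of the three values, because
\[
(u_1+u_2)\otimes\phi(u_1+u_3)\equiv u_2\otimes\phi(u_1)+u_1\otimes\phi(u_3)+u_2\otimes\phi(u_3)\pmod L.
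\]
Replace the three lines by this one. If the cycle already has a line with the same domain, add the two and
drop the sum if it is zero. The result would be a shorter cycle.

In what follows, a \emph{plane} is a three-dimensional subspace of~$\set Z_2^n$. Its seven nonzero vectors and
seven two-dimensional subspaces form a Fano plane. Any two of these subspaces cover five nonzero vectors, and
any three cover at least six.

\smallskip
1. Suppose that all domains lie in one plane. If two of its seven subspaces are missing from the cycle, then so
is the third one through their common vector, because $d_u\neq1$. If a further subspace is missing, the same
argument shows that all are missing. If exactly three subspaces through a common vector are missing, the
remaining four contain a triangle. So at most one is missing. For $\ell=7$ we get $m=14$. For $\ell=6$ there
are three nodes with $d_u=2$ and four with $d_u=3$. Then $m=11$, and $\dim V\leq6$ by~\eqref{eq:span}.

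\smallskip
2. Now suppose that no plane contains all domains. Take any plane, and let $O$ be the nonempty set of nodes
outside it. A domain that is not contained in the plane contains at least two elements of~$O$. Every element
of $O$ lies in at least two domains, and two domains share at most one node. Hence $|O|\geq3$, and $|O|=3$
would give a triangle. So every plane misses at least four nodes. Two domains with a common node span a plane
with at least five nodes. Therefore $\nu\geq9$, and $\ell\geq6$ by~\eqref{eq:nodes}.

We claim that $\nu\geq\ell+3$. The only case to exclude is $\ell=7$ and $\nu=9$. In this case every plane has
at most five nodes, and so it contains at most two domains. For a plane that contains two domains we have
$|O|=4$. Each of the other five domains contains at least one of the six pairs from~$O$, and no pair is used
twice. None of them contains three elements of~$O$, as this would leave only three pairs for the other four.
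So they form a graph with five edges on four vertices. Such a graph has three mutually adjacent vertices, and
these span a plane that contains three domains. This is a contradiction.

Now \eqref{eq:nodes} gives $9\leq m\leq2\ell-3$, and \eqref{eq:span} gives $\dim V\leq\ell-2\leq5$.
If $\dim V=5$, then $\ell=7$, and $m\geq11$ by~\eqref{eq:span}.
\end{proof}

\begin{proposition}\label{prop:config}
We have $c(3,8)\geq16$, $c(4,4)\geq10$, $c(4,7)\geq17$, $c(4,8)\geq19$, $c(5,7)\geq19$, and $c(5,8)\geq21$.
\end{proposition}
\begin{proof}
By Proposition~\ref{prop:systems}, a counterexample $L$ has the starred dimension~$k$, and its associated
system is tight. In the first five cases, the code \eqref{eq:code} has the following parameters.
\[
\begin{array}{c|ccccc}
(n,p)&(3,8)&(4,4)&(4,7)&(4,8)&(5,7)\\\hline
k&15&9&16&18&18\\
\text{length}&9&7&12&14&17\\
\text{dimension at least}&2&2&3&4&6\\
\text{minimum weight at most}&6&4&6&7&7
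\end{array}
\]
The last row follows from standard arguments of coding theory \citep{macwilliams77}. In a code of length $N$
and dimension~$h$, the nonzero words have average weight at most $N2^{h-1}/(2^h-1)$. This gives the first four
entries, and the bound $8$ for the fifth. If the minimum weight were $8$ there, deleting the support of a word
of weight~$8$ would leave a code of length~$9$, dimension at least~$5$, and minimum weight at least~$4$.
Deleting one more position would give $2^5$ disjoint Hamming balls of radius one in~$\set Z_2^8$. This is
impossible, because $2^5\cdot9>2^8$.

So Lemma~\ref{lem:cycle} applies. For $(4,4)$, it contradicts $\ell\leq4$. For $(3,8)$, we are in its first
case with $\ell=6$. Projecting along a six-dimensional space that contains $V$ gives
$k\geq11+\kappa(3,2)\geq16$, a contradiction.

Consider now $(4,7)$, $(4,8)$, and $(5,7)$. In the first case of the lemma, we project along the plane that
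contains the domains and get $k\geq11+\kappa(n-3,p)$. This is at least $18$, $19$, and~$22$, respectively.
In the second case, we project along a space of dimension four or five that contains $V$ and get
\[
k\geq\min\bigl(9+c(n,p-4),\ 11+c(n,p-5)\bigr).
\]
By \eqref{eq:small} and $c(4,4)\geq10$, this is at least $17$, $19$, and~$19$, respectively. Each of these
numbers exceeds the corresponding~$k$.

It remains to treat $(5,8)$ with $k=20$. Projecting along a vector $u$ and using $c(4,8)\geq19$, we see that
$\dim V_u\leq1$. By Lemma~\ref{lem:direct}, $L$ has exactly $20$ points, they are linearly independent, and a
nonzero line is determined by its domain. There are at least $np-k=20$ nonzero lines with three points each, so
some point $u\otimes v$ lies on three of them. Their other points have the form $u_i\otimes v_i$ and
$(u+u_i)\otimes(v+v_i)$ for $i=1,2,3$, and all seven points are distinct. Projecting along both $u$ and $v$
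annihilates the four linearly independent elements
\[
u\otimes v\qquad\text{and}\qquad u_i\otimes v_i+(u+u_i)\otimes(v+v_i)\quad(i=1,2,3).
\]
This gives $c(4,7)\leq16$, a contradiction.
\end{proof}

\section{Summary of Results}

\begin{figure}[ht]
\begin{center}
\begin{tabular}{c|c|c|cl}
format & Yang's bound & new lower bound & \multicolumn{2}{c}{upper bound}\\\hline
$(2,3,8)$ & 39 & \textbf{40} & 40 & Hopcroft/Kerr\\
$(2,4,6)$ & 37 & 38 & 39 & Hopcroft/Kerr\\
$(2,4,7)$ & 43 & \textbf{45} & 45 & AlphaEvolve\\
$(2,4,8)$ & 49 & \textbf{51} & 51 & AlphaEvolve\\
$(2,5,6)$ & 44 & 46 & 47 & AlphaEvolve\\
$(2,5,7)$ & 51 & 54 & 55 & Kauers/Wood\\
$(2,5,8)$ & 58 & 61 & 63 & Kauers/Wood
\end{tabular}
\end{center}
\caption{Rank bounds over $\set Z_2$. Bold entries match the upper bound.}\label{tab:results}
\end{figure}

\begin{theorem}
The new lower bounds in Figure~\ref{tab:results} hold over~$\set Z_2$, and hence over every commutative ring
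that has a homomorphism onto~$\set Z_2$. In particular, the formats $(2,3,8)$, $(2,4,7)$, and $(2,4,8)$ have
the ranks $40$, $45$, and $51$, both over $\set Z_2$ and over~$\set Z$.
\end{theorem}
\begin{proof}
Consider a scheme over $\set Z_2$ of format $(n,2,p)$ and rank $np+k$. By Lemma~\ref{lem:scheme}, $k$ is at
least the bound in Proposition~\ref{prop:systems}. This settles $(2,4,6)$ and $(2,5,6)$.

The other five formats are starred cases. If $k$ were equal to the bound, the system of the scheme would have
dimension exactly $k$ and would be tight. By Lemma~\ref{lem:rational}, there would be a configuration of
dimension~$k$, contrary to Proposition~\ref{prop:config}. So $k$ exceeds the bound by at least one, which
gives the remaining entries.

A homomorphism onto $\set Z_2$ maps a scheme to a scheme of at most the same rank. Finally, the matching
schemes of \cite{hopcroft71} and \cite{novikov25} have integer coefficients.
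\end{proof}

For the meta flip graph over~$\set Z_2$, this means that no path can lead to an improvement for $(2,4,7)$ or
$(2,4,8)$, whichever formats it visits on the way. For $(2,5,7)$ at most one more multiplication can be saved,
and for $(2,5,8)$ at most two. The lower bounds also apply to schemes over $\set Z_{2^\ell}$ and to rational
schemes with odd denominators, and so to everything that Hensel lifting produces. They say nothing about
schemes that involve~$\frac12$, or about searches over $\set Z_3$ or~$\set Z_5$.

We have not been able to decide whether the rank of $(2,5,7)$ over $\set Z_2$ is 54 or~55. For a scheme of
rank~54, our estimates no longer force the system to be tight, so Lemma~\ref{lem:rational} does not apply.

\end{document}
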